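# A Square-Root Threshold for Learning Gaussian Subspace Mixtures from Very Few Measurements Per Sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unlabeled samples in $\mathbb R^d$ are drawn from a mixture of standard Gaussians on $\ell$ unknown $k$-dimensional subspaces. Each sample is seen through its own $m\times d$ Gaussian matrix, where $m\le k/8$ and $d\ge 2k$. The weights and the intersections of the subspaces are arbitrary, so the model includes multiple support recovery with overlapping supports. We seek the subspaces and weights up to a small transport error $\varepsilon$, and assume that $\log\ell$ is at most a small multiple of $\varepsilon k$.

We show that the problem has a threshold at $m\asymp\sqrt{k\log\ell/\varepsilon}$, located up to constant factors. Above it, the sample complexity is $\Theta(\ell dk^2/(\varepsilon m^2))$, the same as with labels. If $m$ is of smaller order and $\log\ell=o(\varepsilon k)$, the sample complexity is superpolynomial in $\ell$, even for coordinate supports. For every fixed $\varepsilon$, we give an algorithm that uses $\mathrm{poly}(d,\ell)$ arithmetic operations from the threshold onward. Below the threshold, its cost is polynomial in the sample complexity.

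## 1 Introduction

Consider samples $X_1,\dots,X_n\in\mathbb R^d$, each lying in one of $\ell$ unknown subspaces $U_1,\dots,U_\ell$ of dimension $k$. We observe $m\times d$ matrices $\Phi_i$ and the vectors $Y_i=\Phi_iX_i$, but not the labels that assign samples to subspaces. The task is to learn the subspaces when $m<k$. In this regime no sample can be reconstructed, and every observation is consistent with every one of the subspaces.

Ramesh, Murthy and Tyagi [1] introduced this problem for coordinate subspaces with disjoint supports and equal weights. They showed that $\tilde O(k^4\ell^4/m^4)$ samples give constant accuracy once $m\ge(\log k\ell)^2$. They left open the treatment of many overlapping supports, of unequal weights, and of lower bounds that reflect the missing labels.

Behind these questions is a more basic one: how many measurements per sample make a general sparse model learnable at polynomial cost? We answer it for Gaussian samples and matrices, without assuming disjointness or a known sparsifying basis. At fixed accuracy and for $\log\ell=o(k)$, the answer has order $\sqrt{k\log\ell}$.

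### 1.1 Prior work

For one support and $(\log k)^2\le m<k/2$, the sample complexity is $\Theta((k/m)^2\log k(d-k))$ [2]. For one unknown subspace, the rates of Niu, Su, Xu and Yang [3] give $n\approx dk^2/m^2$ at constant accuracy, up to logarithms.

For unions of subspaces, the guarantees in blind compressed sensing and in clustering with missing data need more than $k$ measurements per sample [4, 5, 6]. With fresh random projections the distribution is identifiable even for $m=1$, by the Cramér–Wold theorem [7], but this gives no sample bound. Gandikota, Mazumdar and Pal [8] showed that intersection statistics of order about $\log_2\ell$ determine $\ell$ overlapping supports.

We use three ideas from other settings.

- The variance explained by $k$ covariates can be estimated from about $\sqrt k$ observations (see Kong and Valiant [9]).
- Spherical Gaussian mixtures have a threshold for polynomial sample complexity at separation $\sqrt{\log\ell}$. Regev and Vijayaraghavan [10] proved the lower bound by matching moments.
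- Moment tensors $\sum_gp_gv_g^{\otimes j}$ of high order can be handled implicitly, by tracking the span of the $v_g^{\otimes j}$ one degree at a time. This is due to Liu and Li [11]. Diakonikolas and Kane [12] generalized it and combined it with Hermite expansions to estimate and sample from mixture densities. Our algorithm follows their outline.

The moments in our problem are sums of powers of *quadratic* forms. They do not have the rank-$\ell$ structure used in [11, 12]. Algebraic algorithms for such sums, such as [13], assume that the forms are non-degenerate, which we do not.

### 1.2 Contributions and techniques

As in [1], we work with the proxy $\Phi^\top Y$. Divided by $\|Y\|_2$, it behaves like standard Gaussian noise plus a signal of squared length $m-1$. Its energy in a $k$-dimensional subspace fluctuates by about $\sqrt k$. The correct subspace therefore stands out among $\ell$ *known* candidates once $m\gg\sqrt{k\log\ell}$. We show that the same scale governs learning.

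Above this scale, fitting $\ell$ subspaces to the proxies is sample-optimal. Below it, two families of supports built from cosets of a linear code are very hard to distinguish.

Our efficient algorithm estimates moments of degree $O(\log\ell/\varepsilon)$ without writing them down. Two facts replace low rank. Multiplication by the quadratic form of a subspace, suitably normalized, is a contraction on polynomials. Also, the normalized moment matrix in degree $2j$ has Hilbert–Schmidt norm $2^{O(j)}$, independently of $k$, $d$ and $\ell$. From the moments we simulate a more informative experiment, in which posterior second moments reveal the subspaces. No separation is needed.

### 1.3 Organization

Section 2 contains the model and the results. The estimators are defined in Section 3 and analyzed in Section 4. Section 5 proves the lower bounds. Deferred proofs are in Appendix A, and the standard facts (F1)–(F6) are in Appendix B.

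### 1.4 Notation

The letters $c,C$ denote positive absolute constants that may change between occurrences. We write $P_U$ for the orthogonal projection onto $U$ and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$ for matrices. The standard Gaussian measure is $\gamma$, and $Z,Z',Z_s$ are independent standard Gaussian vectors. The imaginary unit is $\mathrm i$. Finally,
$$(m)_r=m(m+1)\cdots(m+r-1),\qquad \kappa_j=k(k+2)\cdots(k+2j-2)=\mathbb E(\chi_k^2)^j .$$

## 2 Problem formulation and main results

The unknown is a probability measure $\nu=\sum_gp_g\delta_{U_g}$ with at most $\ell$ atoms, each a $k$-dimensional subspace of $\mathbb R^d$. Put $P_g=P_{U_g}$. Throughout,
$$\ell\ge2,\qquad d\ge2k,\qquad 1\le m\le k/8 .$$

**Assumption 1.** The samples are independent copies of $X$, obtained by drawing a label $G$ from $(p_g)$ and then $X\sim\mathcal N(0,P_G)$.

**Assumption 2.** The matrices $\Phi_i$ have i.i.d. $\mathcal N(0,1)$ entries and are independent of each other and of the samples.

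We measure error by
$$\rho(U,V)=\frac{\|P_U-P_V\|_F^2}{2k}\in[0,1],\qquad \mathsf W(\nu,\nu')=\min\mathbb E\,\rho(U,V),$$
where the minimum is over couplings of $U\sim\nu$ and $V\sim\nu'$. Both $\sqrt\rho$ and $\sqrt{\mathsf W}$ are metrics. For coordinate subspaces with supports $\mathcal S,\mathcal S'$, we have $\rho=|\mathcal S\triangle\mathcal S'|/2k$. For uniform measures on $\ell$ supports, $\mathsf W$ is thus the error criterion of [1] up to normalization.

**Definition 1.** An *$(n,\varepsilon)$-estimator* maps $(Y_i,\Phi_i)_{i\le n}$ to a measure $\hat\nu$ with at most $\ell$ atoms, such that $\Pr(\mathsf W(\nu,\hat\nu)\le\varepsilon)\ge3/4$ for every $\nu$. The least $n$ for which one exists is the sample complexity $n^*$.

Our bounds involve
$$L=\frac{\log\ell}{\varepsilon},\qquad \Lambda=2+\frac{kL}{(m+L)^2}.\tag{1}$$
Below, $c_0$ is a sufficiently small absolute constant.

**Theorem 1** (Threshold). *Let $\varepsilon\le c_0$ and $L\le c_0k$. Under Assumptions 1 and 2, the following hold.*

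*(a) We have $n^*\ge c\,\ell dk^2/(\varepsilon m^2)$, even if the labels are revealed.*

*(b) If $m\ge C\sqrt{kL}$, then $n^*\le C\,\ell dk^2/(\varepsilon m^2)$.*

*(c) If $m\le c\sqrt{kL}$, then $n^*\ge c\,\Lambda^{c\log\ell}$, even if $\nu$ is known to be uniform on a family of coordinate subspaces.*

We count operations in exact real arithmetic. Gaussian draws have unit cost, and symmetric eigendecompositions have polynomial cost.

**Theorem 2** (Algorithm). *Let $\varepsilon\le c_0$ and $L\le c_0k$. Under Assumptions 1 and 2, Algorithm 1 uses at most $d^C\Lambda^{CL}$ samples and operations, and achieves $\mathsf W(\nu,\hat\nu)\le\varepsilon$ with probability at least $3/4$.*

*If $\rho(U_g,U_h)\ge\Delta$ for all $g\ne h$ and a known $\Delta\in(0,1]$, the same statement holds with $L=\Delta^{-1}\log(\ell/\varepsilon)$, both in the hypothesis and in $\Lambda$.*

For $m\ge c\sqrt{kL}$, the quantity $\Lambda$ is bounded, so the cost in the general case is $d^C\ell^{C/\varepsilon}$.

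**Corollary 3.** *Under Assumptions 1 and 2, the following hold.*

*(a) Fix $\varepsilon\le c_0$ and let $\log\ell\le c_0\varepsilon k$. Then*
$$\log n^*=\Theta_\varepsilon\!\left(\log d+\log\ell\cdot\log\Big(2+\frac{k\log\ell}{(m+\log\ell)^2}\Big)\right),$$
*and Algorithm 1 uses $(n^*)^{O(1/\varepsilon)}$ operations.*

*(b) Fix $\Delta\in(0,1]$. Let $\log k\ell\le c\Delta k$ and $m\ge\sqrt{k\log k\ell}$. Any $\ell$ equally weighted supports of size $k$ with pairwise intersections at most $(1-\Delta)k$ can be recovered exactly, with probability at least $3/4$, using $\mathrm{poly}(d,\ell)$ samples and operations.*

For example, take $\ell=d=2k$ and a fixed small $\varepsilon$. With $m=C\sqrt{k\log k/\varepsilon}$, the sample complexity is $\Theta(k^3/\log k)$. With $m=k^{0.49}$, it is $k^{\Theta(\log k)}$.

A version of Theorem 1(b) holds with no model for the samples.

**Theorem 4** (Arbitrary samples). *Let $m\ge2$, let $X_1,\dots,X_n$ be any nonzero vectors, and put $u_i=X_i/\|X_i\|_2$. For $k$-dimensional subspaces $V=(V_1,\dots,V_\ell)$, let $\mathrm{cost}(V)=\frac1n\sum_i\min_h\operatorname{dist}(u_i,V_h)^2$. Under Assumption 2, the estimator (2) satisfies*
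$$\mathbb E\,\mathrm{cost}(\hat U)\le\min_V\mathrm{cost}(V)+\frac{C\sqrt k}{m}\Big(\log\ell+\frac{\ell dk}{n}\Big)^{1/2}.$$

## 3 The estimators

### 3.1 A sample-optimal estimator

Form the normalized proxies $w_i=\Phi_i^\top Y_i/\|Y_i\|_2$. Apply the classical nearest-subspace clustering criterion [14] to them:
$$(\hat U_1,\dots,\hat U_\ell,\hat\sigma)\in\arg\max_{V_1,\dots,V_\ell,\ \sigma:[n]\to[\ell]}\ \sum_{i=1}^n\|P_{V_{\sigma(i)}}w_i\|_2^2 .\tag{2}$$
The output is $\hat\nu=\frac1n\sum_i\delta_{\hat U_{\hat\sigma(i)}}$. We do not claim that (2) can be solved efficiently.

### 3.2 An efficient estimator

Let $\mathcal H_j$ be the space of real homogeneous polynomials of degree $2j$ on $\mathbb R^d$. We use the Fock inner product $\langle f,f'\rangle=(f(\partial)f')(0)$ and its norm $\|f\|$; see (F4). Define
$$q_g(x)=x^\top P_gx,\qquad e_{g,j}=\frac{q_g^j}{\|q_g^j\|},\qquad F_j=\sum_gp_ge_{g,j},\qquad \omega_j=\Big(\frac{2^jj!}{\kappa_j}\Big)^{1/2}.$$
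The polynomial $F_j$ encodes the moments of $X$ of degree $2j$. One observation gives the following unbiased estimate of $\langle f,F_j\rangle$ for $f\in\mathcal H_j$:
$$a_j(f)=\frac{\omega_j}{(m)_{2j}}\operatorname{Re}f\big(\Phi^\top Y+\mathrm i\|Y\|_2Z\big).$$

The first stage finds small subspaces of $\mathcal H_j$ that nearly contain the $e_{g,j}$, and estimates $F_j$ inside them. The second stage simulates the experiment
$$\xi=\sqrt\theta\,X+Z.\tag{3}$$
It reads the posterior second moment of $X$ from derivatives of the density of $\xi$, as in Tweedie's formula [15]. The parameters are
$$\theta=\sqrt{C_1L/k},\qquad t=\lceil C_2L\rceil,\qquad \tau=\frac{2^{-t}}{16t^2\ell},\qquad N=\lceil d^{C_3}\Lambda^{C_3L}\rceil .$$

**Algorithm 1: Multiple subspace recovery**

1. Keep only $\min\{m,\lfloor\sqrt{kL}\rfloor\}$ measurements of each sample. Set $\mathcal V_0=\mathcal H_0$ and $\hat F_0=1$.
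2. For $j=1,\dots,t$, do the following.
   - Let $\mathcal A_j=\operatorname{span}\{x_ax_bf:\ a,b\in[d],\ f\in\mathcal V_{j-1}\}$.
   - Take $N$ fresh observations and $N$ fresh copies of $\zeta=(Z+\mathrm iZ')/\sqrt2$. For $f,f'\in\mathcal A_j$, form the empirical averages
   $$\hat\Gamma(f,f')=\operatorname{avg}\operatorname{Re}f(\zeta)\overline{f'(\zeta)},\qquad \hat b(f)=\operatorname{avg}a_j(f),\qquad \hat B(f,f')=\frac{\omega_j^2}{\omega_{2j}}\operatorname{avg}a_{2j}(ff').$$
   - Diagonalize $\hat B$ in the inner product $\hat\Gamma$. Let $\mathcal V_j$ be the span of the eigenvectors with eigenvalue above $\tau$. Abort if $\dim\mathcal V_j>4\cdot12^j/\tau^2$.
   - Define $\hat F_j\in\mathcal A_j$ by $\hat\Gamma(\hat F_j,\cdot)=\hat b$.
3. Put $\hat S=\sum_{j=0}^t\theta^j\hat F_j/\omega_j$. Draw $Z_1,\dots,Z_N$ and define
$$\hat D(x)=\frac1N\sum_s\operatorname{Re}\hat S(x+\mathrm iZ_s),\qquad \hat M(x)=\frac1{\theta N}\sum_s\operatorname{Re}\nabla^2\hat S(x+\mathrm iZ_s).$$
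Let $\hat U(x)$ be the span of the $k$ leading eigenvectors of $\hat M(x)$.
4. Draw $\xi_1,\dots,\xi_N\sim\gamma$. Let $\tilde\nu$ give $\hat U(\xi_s)$ a weight proportional to $\max\{\hat D(\xi_s),0\}$, using equal weights if all of these vanish.
5. Run a constant-factor approximation for weighted $\ell$-means on the projections $P_{\hat U(\xi_s)}$, with centers chosen among these points. Move each atom of $\tilde\nu$ to its nearest center, and output the result $\hat\nu$.

A deterministic polynomial-time algorithm for Step 5 is given in [16].

## 4 Analysis of the estimators

### 4.1 The sample-optimal estimator: Analysis

Put $\alpha=\sqrt{m-1}$. The next three lemmas are proved in Appendix A.

**Lemma 5** (Law of the proxy). *Fix $X\ne0$ and let $u=X/\|X\|_2$. Then $w=Ru+(I-uu^\top)Z$, where $R=\|\Phi u\|_2\sim\chi_m$ is independent of $Z$. The density of $w$ is at most $3$ times that of $\mathcal N(\alpha u,I)$.*

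**Lemma 6.** *Let $v=\alpha u+Z$ and $T=vv^\top-\mathbb Evv^\top$. Let $A$ be symmetric with $\|A\|_{op}\le c$.*

*(i) If $u$ is uniform on the unit sphere of a $k$-dimensional subspace, then $\mathbb Ee^{\langle A,T\rangle}\le e^{C\|A\|_F^2}$.*

*(ii) If $u$ is a fixed unit vector, then $\mathbb Ee^{\langle A,T\rangle}\le e^{C\|A\|_F^2+Ck\|A\|_{op}^2}$.*

**Lemma 7.** *Let $a,b>0$. Let $T$ be a random symmetric $d\times d$ matrix with $\mathbb Ee^{\langle A,T\rangle}\le e^{b\|A\|_F^2+b'}$ for all symmetric $A$ with $\|A\|_{op}\le2a$. Then*
$$\mathbb E\exp\sup_A\big\{\langle A,T\rangle-8b\|A\|_F^2\big\}\le e^{Cdk+b'},$$
*where the supremum is over symmetric $A$ of rank at most $2k$ with $\|A\|_{op}\le a$.*

Write $H=\log\ell+\ell dk/n$.

*Proof of Theorem 1(b).* By Markov's inequality, it suffices to show that for $m\ge2$,
$$\mathbb E\,\mathsf W(\nu,\hat\nu)\le CkH/m^2 .\tag{4}$$

*Step 1: Reduction to one cluster.* Condition on the labels. Let $\Pi_i$ and $\hat\Pi_i$ be the projections onto the true and fitted subspaces of sample $i$. Put
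$$\beta=\alpha^2/k,\qquad T_i=w_iw_i^\top-I-\beta\Pi_i,\qquad \mathcal D=\sum_i\|\hat\Pi_i-\Pi_i\|_F^2 .$$
Let $\mathbb Q$ be the law under which $w_i=\alpha u_i+Z_i$, where $u_i=X_i/\|X_i\|_2$. By Lemma 5, the true law is at most $3^n\mathbb Q$. Under $\mathbb Q$, the $T_i$ are independent and satisfy Lemma 6(i).

Optimality in (2) gives $\sum_i\langle\hat\Pi_i-\Pi_i,w_iw_i^\top\rangle\ge0$. Equivalently, $\frac\beta2\mathcal D\le\sum_i\langle\hat\Pi_i-\Pi_i,T_i\rangle$. For $J\subset[n]$, define
$$\Xi_J=\sup_P\sum_{i\in J}\Big(\langle P-\Pi_i,T_i\rangle-\frac\beta4\|P-\Pi_i\|_F^2\Big),$$
where $P$ ranges over projections of rank $k$. Then
$$\frac\beta4\mathcal D\le\max_\sigma\sum_{h=1}^\ell\Xi_{\sigma^{-1}(h)}.\tag{5}$$

*Step 2: Bounding one cluster.* Let $J$ be nonempty. Let $P_*$ minimize $\sum_{i\in J}\|P-\Pi_i\|_F^2$, and let $D_*$ be the minimum. For every $P$, this sum is at least $D_*$. By the triangle inequality, it is also at least $|J|\,\|P-P_*\|_F^2/4$. Hence $\Xi_J\le\Xi'+\Xi''$, where
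$$\Xi'=\sum_{i\in J}\langle P_*-\Pi_i,T_i\rangle-\frac\beta8D_*,\qquad \Xi''=\sup_P\Big\{\Big\langle P-P_*,\sum_{i\in J}T_i\Big\rangle-\frac{\beta|J|}{32}\|P-P_*\|_F^2\Big\}.$$
Take $\lambda=c\beta$ with $c$ small. Lemma 6(i) gives
$$\mathbb E_{\mathbb Q}e^{2\lambda\Xi'}\le e^{(C\lambda^2-\lambda\beta/4)D_*}\le1 .$$
Lemma 7, applied with $A=2\lambda(P-P_*)$ and $b=C|J|$, gives $\mathbb E_{\mathbb Q}e^{2\lambda\Xi''}\le e^{Cdk}$. By Cauchy–Schwarz, $\mathbb E_{\mathbb Q}e^{\lambda\Xi_J}\le e^{Cdk}$.

*Step 3: Summing over labelings.* For fixed $\sigma$, the terms in (5) are independent. Therefore
$$\mathbb Ee^{\lambda\beta\mathcal D/4}\le(3\ell)^ne^{C\ell dk},$$
and Jensen's inequality gives $\mathbb E\mathcal D/(2kn)\le CkH/m^2$.

The empirical label distribution is within $\sqrt{\ell/n}$ of $(p_g)$ in expected total variation. Since $\rho\le1$,
$$\mathbb E\,\mathsf W(\nu,\hat\nu)\le\frac{\mathbb E\mathcal D}{2kn}+\sqrt{\ell/n}.$$
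Finally, $\sqrt{\ell/n}\le k/m^2+\ell m^2/(kn)\le CkH/m^2$, because $m\le k\le d$. This proves (4). ∎

*Proof of Theorem 4.* Now set $T_i=w_iw_i^\top-I-\alpha^2u_iu_i^\top$, so that
$$\|P_Vw_i\|_2^2=k+\alpha^2-\alpha^2\operatorname{dist}(u_i,V)^2+\langle P_V,T_i\rangle .$$
The excess cost of (2) is thus at most $2\mathcal E/\alpha^2$, where $\mathcal E=\sup_{\sigma,V}\big|\frac1n\sum_i\langle P_{V_{\sigma(i)}},T_i\rangle\big|$.

For $\lambda\le c$, apply Lemma 6(ii) and Lemma 7 to each cluster under $\mathbb Q$, with $A=\pm\lambda P_V$. Summing over labelings as above gives
$$\mathbb Ee^{\lambda n\mathcal E}\le(3\ell)^ne^{C\ell dk+Cn\lambda^2k}.$$
Hence $\mathbb E\mathcal E\le C(H/\lambda+\lambda k)$. If $H\le k$, take $\lambda=c\sqrt{H/k}$. If $H>k$, the claim holds because costs lie in $[0,1]$. ∎

### 4.2 Estimating the moments: Analysis

Step 1 either leaves $m$ unchanged or makes $\Lambda\le6$. We may therefore assume $m\le\sqrt{kL}$. For both choices of $L$ in Theorem 2, we have $L\ge1$ and $\ell/\varepsilon\le e^{CL}$.

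We fix the constants in the following order: a small $c_1$, then large $C_1$, $C_2$, $C_3$, and last a small $c_0$. In particular, $2t\le k$ and $80\theta^2\le1$. Put $\eta=c_1\varepsilon$.

On $\mathcal H_j$, define the bilinear form $B_j(f,f')=\omega_j^2\,\mathbb Ef(X)f'(X)$. The next lemma is the reason that subspaces of small dimension suffice.

**Lemma 8** (Powers of quadratic forms). *Let $1\le j\le k$ and $f\in\mathcal H_j$.*

*(i) We have $\langle f,e_{g,j}\rangle=\omega_j\mathbb E[f(X)\mid G=g]$. Consequently, $B_j(f,f)\ge p_g\langle f,e_{g,j}\rangle^2$.*

*(ii) For every subspace $\mathcal V\subset\mathcal H_{j-1}$, we have $\operatorname{dist}(e_{g,j},q_g\mathcal V)\le\operatorname{dist}(e_{g,j-1},\mathcal V)$.*

*(iii) The Hilbert–Schmidt norm of $B_j$ satisfies $\|B_j\|_{HS}^2\le12^j$.*

*Proof.* (i) For $f=\langle a,\cdot\rangle^{2j}$,
$$\langle f,q_g^j\rangle=(2j)!\,q_g(a)^j=2^jj!\,\mathbb E[f(X)\mid G=g].$$
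Such powers span $\mathcal H_j$, so the outer two expressions agree for all $f$. Taking $f=q_g^j$ gives $\|q_g^j\|^2=2^jj!\kappa_j$, and the identity follows. The inequality follows from Jensen's inequality.

(ii) Choose coordinates in which $q=q_g=x_1^2+\dots+x_k^2$. Let $s_j$ be the squared operator norm of multiplication by $q$ from $\mathcal H_{j-1}$ to $\mathcal H_j$, and let $s_0=0$. The adjoint of this map is $q(\partial)$. For $f\in\mathcal H_{j-1}$, the product rule gives
$$\|qf\|^2=\langle f,q(\partial)(qf)\rangle=2k\|f\|^2+4\sum_{a\le k}\|\partial_af\|^2+\|q(\partial)f\|^2 .$$
Hence $s_j\le2k+8(j-1)+s_{j-1}$, and so
$$s_j\le2j(k+2j-2)=\|q^j\|^2/\|q^{j-1}\|^2 .$$
The map $f\mapsto qf\,\|q^{j-1}\|/\|q^j\|$ is therefore a contraction. It sends $e_{g,j-1}$ to $e_{g,j}$ and $\mathcal V$ to $q\mathcal V$.

(iii) By (F4), $f(x)=\langle f,K_x\rangle$ for vectors $K_x\in\mathcal H_j$ with $\langle K_x,K_y\rangle=\langle x,y\rangle^{2j}/(2j)!$. Let $X'$ be an independent copy of $X$. Given $G$ and $X'$, the variable $\langle X,X'\rangle$ is centered Gaussian with variance at most $\|X'\|_2^2$. Thus
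$$\|B_j\|_{HS}^2=\frac{\omega_j^4\,\mathbb E\langle X,X'\rangle^{4j}}{((2j)!)^2}\le\frac{(4j-1)!!}{((2j-1)!!)^2}\cdot\frac{\kappa_{2j}}{\kappa_j^2}\le4^j\Big(1+\frac{2j}k\Big)^j\le12^j.\qquad∎$$

The following lemma is the only place where $m$ enters the analysis. It is proved in Appendix A.

**Lemma 9.** *For $1\le j\le2t$ and $f\in\mathcal H_j$, we have $\mathbb Ea_j(f)=\langle f,F_j\rangle$ and $\mathbb Ea_j(f)^2\le\Lambda^{CL}\|f\|^2$.*

**Lemma 10.** *With probability at least $0.99$, Step 2 does not abort, and $\|\hat F_j-F_j\|^2\le2^{-t}$ for all $j\le t$.*

*Proof.* Condition on the earlier rounds, so that $\mathcal A_j$ is fixed and has dimension at most $4d^212^t/\tau^2$. Express $\hat\Gamma$, $\hat B$ and $\hat b$ in an orthonormal basis of $\mathcal A_j$. Their entries are unbiased for those of $\langle\cdot,\cdot\rangle$, $B_j$ and $\langle\cdot,F_j\rangle$.

Each entry has variance at most $\Lambda^{CL}/N$. This follows from Lemma 9, from $\omega_j^4/\omega_{2j}^2\le3^j$, and from the bound $\|ff'\|\le9^j\|f\|\|f'\|$ given by (F3) and (F4). For $C_3$ large, Markov's inequality shows that with probability at least $1-0.01/t$, all three errors have operator norm at most $\tau/4$. Assume that this holds in every round.

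*Dimension.* For $f\in\mathcal V_j$, we have $B_j(f,f)\ge\tau\hat\Gamma(f,f)-\frac\tau4\|f\|^2\ge\frac\tau2\|f\|^2$. By Lemma 8(iii), $\dim\mathcal V_j\le4\cdot12^j/\tau^2$, so the algorithm does not abort.

*Approximation.* For $p_g>0$, let $\delta_{g,j}=\operatorname{dist}(e_{g,j},\mathcal V_j)$. Let $e'$ be the orthogonal projection of $e_{g,j}$ onto $\mathcal A_j$. Since $q_g\mathcal V_{j-1}\subset\mathcal A_j$, Lemma 8(ii) gives $\|e_{g,j}-e'\|\le\delta_{g,j-1}$.

Write $e'=v+f$, where $v\in\mathcal V_j$ and $f$ is $\hat\Gamma$-orthogonal to $\mathcal V_j$. Then $\hat B(f,f)\le\tau\hat\Gamma(f,f)$, so $B_j(f,f)\le2\tau\|f\|^2$. By Lemma 8(i),
$$\tfrac34\|f\|^2\le\hat\Gamma(f,f)=\hat\Gamma(f,e')\le\langle f,e_{g,j}\rangle+\tfrac\tau4\|f\|\le\Big(\sqrt{2\tau/p_g}+\tfrac\tau4\Big)\|f\| .$$
Thus $\|f\|\le3\sqrt{\tau/p_g}$. By induction, $\delta_{g,j}\le3j\sqrt{\tau/p_g}$.

*Estimation.* Let $F'$ be the orthogonal projection of $F_j$ onto $\mathcal A_j$. Then $\|F'\|\le1$ and
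$$\|F_j-F'\|\le\sum_gp_g\delta_{g,j-1}\le3j\sqrt{\ell\tau}.$$
For $f\in\mathcal A_j$, we have $\hat\Gamma(\hat F_j-F',f)=\hat b(f)-\hat\Gamma(F',f)\le\frac\tau2\|f\|$. Taking $f=\hat F_j-F'$ gives $\|\hat F_j-F'\|\le\tau$. Hence $\|\hat F_j-F_j\|^2\le16t^2\ell\tau=2^{-t}$. ∎

### 4.3 Recovering the subspaces: Analysis

Assume the event of Lemma 10. For the experiment (3), define
$$D(x)=\mathbb E\,e^{\sqrt\theta\langle X,x\rangle-\theta\|X\|_2^2/2},\qquad M(x)=\mathbb E\,XX^\top e^{\sqrt\theta\langle X,x\rangle-\theta\|X\|_2^2/2}.$$
Then $D$ is the density of $\xi$ with respect to $\gamma$. For any measurable subspace-valued rule $V(\cdot)$,
$$\mathbb E\|P_{V(\xi)}X\|_2^2=\int\langle P_{V(x)},M(x)\rangle\,d\gamma(x).\tag{6}$$

**Lemma 11.** *With probability at least $0.99$ over Step 3,*
$$\int\big(|\hat D-D|^2+\theta^2\|\hat M-M\|_F^2\big)\,d\gamma\le\eta^2 .\tag{7}$$

*Proof.* Consider the entire function
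$$S(z)=\mathbb Ee^{\sqrt\theta X^\top z}=\sum_gp_ge^{\theta q_g(z)/2}=\sum_{j\ge0}\theta^jF_j/\omega_j .$$
Write $\mathcal Jf=(f,\nabla^2f)$, with the Euclidean norm on its entries. Since $\mathbb E_Ze^{\mathrm i\sqrt\theta\langle X,Z\rangle}=e^{-\theta\|X\|_2^2/2}$, we have
$$(D,\theta M)(x)=\mathbb E\,\mathcal JS(x+\mathrm iZ).$$

Let $z=Z'+\mathrm iZ$. By (F4), terms of different degrees are orthogonal when evaluated at $z$, and for $f\in\mathcal H_j$,
$$\mathbb E\|\mathcal Jf(z)\|_2^2=\big(4^j+4^{j-1}2j(2j-1)\big)\|f\|^2\le20^j\|f\|^2 .$$
For $0\le s\le40$, the binomial series gives
$$\sum_js^j\theta^{2j}/\omega_j^2=(1-s\theta^2)^{-k/2}\le e^{sC_1L}.$$
Use Lemma 10 for $j\le t$. For $j>t$, use $\|F_j\|\le1$ and $20^j\le2^{-t}40^j$. This yields
$$\mathbb E\|\mathcal J(\hat S-S)(z)\|_2^2\le2^{-t}e^{40C_1L},\qquad \mathbb E\|\mathcal JS(z)\|_2^2\le e^{20C_1L}.$$

Split the error into the empirical average of $\mathcal J(\hat S-S)$ and the sampling error for $\mathcal JS$. The left side of (7) then has expectation at most $2^{1-t}e^{40C_1L}+2e^{20C_1L}/N$. For large $C_2$ and $C_3$, this is at most $\eta^2/100$. ∎

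**Lemma 12.** *If (7) holds, then $\mathbb E\rho(U_G,\hat U(\xi))\le4\eta$ in the experiment (3).*

*Proof.* *Step 1: A rule that knows the subspaces.* Let $g^*$ maximize $q_h(\xi)$ over $h$, and write $\rho_{gh}=\rho(U_g,U_h)$. Given $G=g$, we have $\xi\sim\mathcal N(0,I+\theta P_g)$. So $q_h(\xi)-q_g(\xi)$ has the law of $Z^\top AZ$, where
$$\operatorname{tr}A=-\theta k\rho_{gh},\qquad \|A\|_{op}\le2,\qquad \|A\|_F^2\le8k\rho_{gh}.$$
Applying (F1) to $\theta A/32$ gives
$$\Pr(g^*=h\mid G=g)\le e^{-\theta^2k\rho_{gh}/64}.\tag{8}$$
We claim that
$$\mathbb E\operatorname{dist}(X,U_{g^*})^2\le\eta k .\tag{9}$$

First let $L=\varepsilon^{-1}\log\ell$. By (8), $\Pr(\rho_{Gg^*}\ge s)\le\ell e^{-C_1Ls/64}$, so $\mathbb E\rho_{Gg^*}\le C\varepsilon/C_1$. Given $G=g$, the variable $\operatorname{dist}(X,U_h)^2$ has the law of $Z^\top A_hZ$, with $0\preceq A_h\preceq I$ and $\operatorname{tr}A_h=k\rho_{gh}$. By (F1),
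$$\mathbb E\exp\Big(\tfrac14\big(\operatorname{dist}(X,U_h)^2-2k\rho_{Gh}\big)\Big)\le1 .$$
Hence $\mathbb E\max_h\{\operatorname{dist}(X,U_h)^2-2k\rho_{Gh}\}\le4\log\ell\le4c_0\varepsilon k$. Taking $h=g^*$ proves (9) for large $C_1$ and small $c_0$.

In the separated case, (8) gives $\Pr(g^*\ne G)\le\ell(\varepsilon/\ell)^{C_1/64}$. By Cauchy–Schwarz, the left side of (9) is at most $2k\Pr(g^*\ne G)^{1/2}$. This again gives (9) for large $C_1$.

*Step 2: Comparison with $\hat U$.* The subspace $\hat U(x)$ maximizes $\langle P_V,\hat M(x)\rangle$ over $k$-dimensional $V$. By (6), (7) and (9),
$$\mathbb E\operatorname{dist}(X,\hat U(\xi))^2\le\eta k+\sqrt{2k}\int\|\hat M-M\|_F\,d\gamma\le\eta k+\frac{\sqrt{2k}\,\eta}\theta\le2\eta k .$$
Given $(G,\xi)$, the covariance of $X$ is $P_G/(1+\theta)$. The left side is therefore at least $\frac k2\,\mathbb E\rho(U_G,\hat U(\xi))$. ∎

### 4.4 Proof of Theorem 2

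*Accuracy.* Assume the events of Lemmas 10 and 11. Let $D_g$ be the density of $\mathcal N(0,I+\theta P_g)$ with respect to $\gamma$. Then $D=\sum_gp_gD_g$ and $\int D_g^2\,d\gamma=(1-\theta^2)^{-k/2}\le e^{C_1L}$.

Send mass $\pi_{gs}=p_gD_g(\xi_s)/N$ from $U_g$ to $\hat U(\xi_s)$. This plan has three properties.

- Its expected cost is at most $4\eta$, by Lemma 12.
- Its row sums differ from $(p_g)$ by at most $(e^{C_1L}/N)^{1/2}\le\eta$ in expected $\ell_1$ distance.
- Its column sums $D(\xi_s)/N$ differ from $\max\{\hat D(\xi_s),0\}/N$ by at most $\eta$ in the same sense, by (7).

The column sums are thus within $3\eta$ of the weights of $\tilde\nu$ in expectation. Scale rows and columns down until the marginals are dominated by $\nu$ and $\tilde\nu$. Move the missing mass arbitrarily, at cost at most $1$ per unit. This gives $\mathbb E\mathsf W(\nu,\tilde\nu)\le C\eta$.

Replacing each $U_g$ by the nearest of the points $\hat U(\xi_s)$ shows that the optimum in Step 5, measured in $\rho$, is at most $4\mathsf W(\nu,\tilde\nu)$. By the triangle inequality, $\mathsf W(\nu,\hat\nu)\le C\,\mathsf W(\nu,\tilde\nu)$. For $c_1$ small, Markov's inequality gives overall success probability at least $3/4$.

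*Cost.* Store each basis element of $\mathcal V_j$, and $\hat F_j$, as a linear combination of the products $x_ax_bf$, where $f$ runs over the basis of $\mathcal V_{j-1}$. All these polynomials and their Hessians can then be evaluated at a complex point, degree by degree, in $\mathrm{poly}(d,12^t,1/\tau)$ operations. On the event used in Lemma 10, $\hat\Gamma$ is positive definite on $\mathcal A_j$. So the linear dependencies among the products form exactly the kernel of their empirical Gram matrix, and can be removed.

The remaining work is linear algebra and Step 5, on inputs of size polynomial in $N$. The algorithm uses $tN$ samples and $d^C\Lambda^{CL}$ operations. ∎

## 5 Lower bounds

### 5.1 Proof of Theorem 1(c)

*Step 1: Two families of supports.* Let $b=2\lfloor\log_2\ell\rfloor$ and $T=\lfloor b/10\rfloor+1$. Then $b\le3\log\ell$ and $\frac1{10}\log\ell\le T\le2\log\ell$.

A Hamming ball of radius $b/10$ in $\mathbb F_2^b$ has fewer than $2^{b/2}$ points. Hence every linear code of dimension at most $b/2$ has a word at distance more than $b/10$ from it. Adding such words greedily produces a linear code of dimension $b/2$ and minimum distance at least $T$.

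Let $\mathcal C_0$ be its dual. Let $\mathcal C_1$ be a coset of $\mathcal C_0$ at distance more than $b/10$ from $\mathcal C_0$. Each has $2^{b/2}\le\ell$ words. In a uniform word of either, any $T-1$ bits are independent and uniform.

Put $k_1=b\lceil100\varepsilon k/b\rceil$, so that $100\varepsilon k\le k_1\le101\varepsilon k\le k/2$. Choose a common set of $k-k_1$ coordinates and $b$ pairs of blocks of $k_1/b$ coordinates, all disjoint. A word defines a support of size $k$: take the common set, and let each bit select one block of its pair.

Let $\nu_0$ and $\nu_1$ be uniform on the supports given by $\mathcal C_0$ and $\mathcal C_1$. Then $\mathsf W(\nu_0,\nu_1)\ge k_1/(10k)\ge10\varepsilon$. So an $(n,\varepsilon)$-estimator distinguishes them. If $\delta$ is the total variation distance between the two laws of one observation, it follows that $n\delta\ge1/2$.

*Step 2: The common coordinates act as noise.* Let $\Phi^0$ consist of the common columns of $\Phi$, and let $\Phi^1$ consist of the others. Write the part of $X$ outside the common set as $ru$, where $r\sim\chi_{k_1}$ is independent of the unit vector $u$. Reveal $r$ to the observer. The pair $(r,\Phi^0)$ has the same law under both hypotheses. By (F1) and (F5), with probability at least $1-2e^{-c\varepsilon k}$,
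$$r^2\le2k_1\qquad\text{and}\qquad\Phi^0(\Phi^0)^\top\succeq\tfrac k{16}I .$$
Condition on such a pair. By rescaling and adding independent Gaussian noise, $Y$ can be simulated from
$$Y'=\sqrt\lambda\,\Phi^1u+\sqrt{1-\lambda}\,Z,\qquad \lambda=\frac{r^2}{r^2+k/16}\le\frac{32k_1}k\le\frac12 .$$
It therefore suffices to compare the two laws of $(\Phi^1,Y')$.

*Step 3: Hermite expansion.* Let $h_j$ be the orthonormal Hermite polynomials. For fixed $u$, Mehler's formula shows that one row $(\phi,y')$ has density $\sum_j\lambda^{j/2}h_j(y')h_j(\langle\phi,u\rangle)$ with respect to $\gamma$. The $m$-row densities for $u$ and $u'$ thus have inner product $(1-\lambda\langle u,u'\rangle)^{-m}$ in $L^2(\gamma)$. So the two mixture densities $f_0,f_1$ satisfy
$$\|f_0-f_1\|_{L^2(\gamma)}^2=\sum_{j\ge0}\frac{(m)_j}{j!}\lambda^j\,\big\|\mathbb E_0u^{\otimes j}-\mathbb E_1u^{\otimes j}\big\|_F^2 .$$

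Odd moments of $u$ vanish. By Wick's formula, a moment of $ru$ of degree $2j$ is a sum of terms that each depend on at most $j$ bits. Hence all terms of degree below $2T$ are zero.

Let $\psi$ be one coordinate of a uniform point on $S^{k_1-1}$. For a fixed word, $\|\mathbb Eu^{\otimes j}\|_F^2=\mathbb E\psi^j$. Each squared difference is therefore at most $4\mathbb E|\psi|^j$. The coefficient $(m)_j/j!$ counts monomials of degree $j$ in $m$ variables, so it is submultiplicative in $j$. Hence
$$\|f_0-f_1\|_{L^2(\gamma)}^2\le4\frac{(m)_{2T}}{(2T)!}\lambda^{2T}\,\mathbb E\big[\psi^{2T}(1-\lambda|\psi|)^{-m}\big].$$
Now use Cauchy–Schwarz, the bound $(1-s)^{-1}\le e^{2s}$ on $[0,\frac12]$, and (F2). The right side is at most
$$8\Big(\frac{e(m+2T)}{2T}\Big)^{2T}\lambda^{2T}\Big(\frac{4T}{k_1}\Big)^Te^{4m^2\lambda^2/k_1}.$$

We have $\lambda^2/k_1\le C\varepsilon/k$, $2T\le L$ and $\varepsilon/T\le10/L$. Since $m\le\sqrt{kL}$, also $\varepsilon m^2/k\le10T$. Therefore
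$$\|f_0-f_1\|_{L^2(\gamma)}^2\le\Big(\frac{C(m+L)^2}{kL}\Big)^T\le\Lambda^{-T/2}.$$
The last inequality holds because $m\le c\sqrt{kL}$ and $L\le c_0k$ make $\Lambda$ as large a constant as we wish.

Thus $\delta\le\Lambda^{-T/4}+2e^{-c\varepsilon k}$. Since $\Lambda\le2+k/L\le e^{k/L}$ and $\varepsilon k=(k/L)\log\ell$, we get $\delta\le3\Lambda^{-c\log\ell}$. ∎

### 5.2 Proof of Theorem 1(a)

Let $s=64\varepsilon\le1/2$. Take equal weights, and draw $U_1,\dots,U_\ell$ independently as
$$U=\{(\sqrt{1-s}\,x,\sqrt s\,Qx):x\in\mathbb R^k\},$$
where $Q$ consists of the first $k$ columns of a Haar matrix in $SO(d-k)$.

*Information per sample.* Let $U_0=\mathbb R^k\oplus0$ and $\Sigma_U=\Phi P_U\Phi^\top$. Given $\Phi$, an observation from $U$ has law $\mathcal N(0,\Sigma_U)$. The matrices $\Sigma_U$ and $\Sigma_{U_0}$ have the same Wishart law, so their log-determinants have equal means. Given the first $k$ columns of $\Phi$, the mean of $\Sigma_U$ is $(1-s)\Sigma_{U_0}+skI$. Also, $\mathbb E\operatorname{tr}\Sigma_{U_0}^{-1}=m/(k-m-1)$. The Kullback–Leibler divergence between observations from $U$ and from $U_0$ is therefore
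$$\tfrac12\big(\mathbb E\operatorname{tr}(\Sigma_{U_0}^{-1}\Sigma_U)-m\big)=\frac{s\,m(m+1)}{2(k-m-1)}\le\frac{C\varepsilon m^2}k .$$
So the mutual information between the subspaces and $n$ labeled observations is at most $Cn\varepsilon m^2/k$.

*A fixed output is rarely accurate.* Fix a subspace $V$. Let $A$ be the lower-left block of $P_V$, divided by $\sqrt{s(1-s)}$. Then $2k\rho(U,V)\ge s\|Q-A\|_F^2$.

If $\rho(U,V)\le2\varepsilon$, then $\|Q-A\|_F\le\sqrt k/4$, and so $\langle Q,A/\|A\|_F\rangle\ge\sqrt k/2$. By (F5), this has probability at most $e^{-cdk}$.

If $\mathsf W(\nu,\hat\nu)\le\varepsilon$, at least half of the $U_g$ are within $2\varepsilon$ of an atom of $\hat\nu$. For fixed $\hat\nu$, this has prior probability at most
$$2^\ell(\ell e^{-cdk})^{\ell/2}\le e^{-c'\ell dk},$$
where we used $\log2\le\log\ell\le c_0^2k$. Fano's inequality (F6) now gives $n\varepsilon m^2/k\ge c\,\ell dk$. ∎

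### 5.3 Proof of Corollary 3

(a) For $c_0$ small, Theorem 1(a) gives $n^*\ge\ell d$. If $m>c\sqrt{kL}$, then $\Lambda\le C$. Otherwise Theorem 1(c) applies. In both cases, $\log n^*\ge c(\log d+\log\ell\log\Lambda)$. By Theorem 2, the logarithm of the cost is at most $C(\log d+\varepsilon^{-1}\log\ell\log\Lambda)$. For fixed $\varepsilon$, replacing $L$ by $\log\ell$ changes $\log\Lambda$ by at most a constant factor.

(b) Apply the separated case of Theorem 2 with $\varepsilon=1/(10k\ell)$. Then $L=O(\Delta^{-1}\log k\ell)$ and $\Lambda=O(1/\Delta)$, so the cost is polynomial. On success, each $P_g$ is within Frobenius distance $\sqrt{2k\ell\varepsilon}<1/2$ of the projection onto some output subspace. Rounding the diagonal of that projection gives the $g$th support. The supports are distinct and there are at most $\ell$ outputs, so the rounded list is exact. ∎

## 6 Discussion

For disjoint supports, [1] obtains polynomial sample complexity with polylogarithmic $m$. Theorem 1(c) shows that this cannot be extended to general overlaps. Once $m$ reaches a large multiple of $\sqrt{k\log\ell/\varepsilon}$, neither overlaps nor missing labels change the order of the sample complexity in our model.

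Several questions remain. The threshold is located only up to constant factors. Algorithm 1 is polynomial but not sample-optimal, its exponents are large, and we have not implemented it. Below the threshold, the exponents in our upper and lower bounds differ by a factor of order $1/\varepsilon$. Finally, [1] allows subgaussian samples and matrices. All our results use Gaussian matrices, and all except Theorem 4 use Gaussian samples.

## Appendix A: Remaining proofs from Section 4

### A.1 Proof of Lemma 5

The matrix $\Phi(I-uu^\top)$ is independent of $\Phi u$, which gives the representation. It remains to compare the $\chi_m$ density $f$ with that of $\mathcal N(\alpha,1)$.

We have $(\log f)'(\alpha)=0$ and $(\log f)''(r)=-1-(m-1)/r^2$. The second derivative is at least $-2$ for $r\ge\alpha$. Hence $1\ge\int_\alpha^\infty f\ge f(\alpha)\sqrt\pi/2$. It is at most $-1$ everywhere, so
$$f(r)\le\frac2{\sqrt\pi}e^{-(r-\alpha)^2/2}\le\frac3{\sqrt{2\pi}}e^{-(r-\alpha)^2/2}.\qquad∎$$

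### A.2 Proof of Lemma 6

Write
$$\langle A,T\rangle=(Z^\top AZ-\operatorname{tr}A)+2\alpha u^\top AZ+\alpha^2(u^\top Au-\mathbb Eu^\top Au).$$
By Hölder's inequality, the three terms can be treated separately. Fact (F1) handles the first. If $u$ is fixed, the third term vanishes and the second is Gaussian with variance at most $4k\|A\|_{op}^2$. This proves (ii).

For (i), let $P$ project onto the subspace, and put $x=ru$ with an independent $r\sim\chi_k$. Then $x\sim\mathcal N(0,P)$, and the last two terms equal
$$\frac{2\alpha}{\mathbb Er}\,\mathbb E[x^\top AZ\mid u,Z]\qquad\text{and}\qquad\frac{\alpha^2}k\,\mathbb E[x^\top Ax-\operatorname{tr}PA\mid u].$$
Both prefactors are bounded. Each expression inside a conditional expectation is a centered Gaussian quadratic form, with operator and Frobenius norms at most those of $A$. Jensen's inequality and (F1) finish the proof. ∎

### A.3 Proof of Lemma 7

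For $r>0$, define the unitarily invariant norm $\|A\|_{(r)}=\max\{\|A\|_{op}/a,\|A\|_F/r\}$. Let $\mathcal K_r$ be the set of symmetric matrices of rank at most $2k$ in its unit ball.

Write an element of $\mathcal K_r$ as $QEQ^\top$, where $Q$ has $2k$ orthonormal columns and $E$ is diagonal. Approximate $Q$ within $1/12$ in operator norm, and $E$ within $1/12$ in $\|\cdot\|_{(r)}$. The volume bound then gives a $1/4$-net $\mathcal M_r\subset\mathcal K_r$ with at most $25^{2dk+2k}$ points.

The difference between a matrix and its net point has rank at most $4k$. By its spectral decomposition, it is a sum of two elements of $\frac14\mathcal K_r$. Hence $\sup_{\mathcal K_r}\langle A,T\rangle\le2\max_{\mathcal M_r}\langle A,T\rangle$, and
$$\mathbb E\exp\sup_{\mathcal K_r}\langle A,T\rangle\le e^{Cdk+4br^2+b'}.$$
Apply this on the shells $j-1\le b\|A\|_F^2\le j$ for $j\ge1$. The claim follows because $\sum_{j\ge1}e^{4j-8(j-1)}$ is finite. ∎

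### A.4 Proof of Lemma 9

*Mean.* We show that for fixed $X=x$ and $f$ homogeneous of degree $r$,
$$\mathbb Ef(\Phi^\top Y+\mathrm i\|Y\|_2Z)=(m)_r\,f(x).$$
Lemma 8(i) then gives the stated mean. It suffices to take $\|x\|_2=1$ and $f=\langle a,\cdot\rangle^r$. By Lemma 5, the argument of $f$ equals
$$\big(R^2+\mathrm iR\langle Z,x\rangle\big)x+R(I-xx^\top)(Z'+\mathrm iZ).$$
Given $R$ and $\langle Z,x\rangle$, the inner product of $a$ with the second term is a circular complex Gaussian. Its positive powers have mean zero. The expectation is therefore $f(x)\,\mathbb E(R^2+\mathrm iR\langle Z,x\rangle)^r$. For small $s$,
$$\mathbb Ee^{s(R^2+\mathrm iR\langle Z,x\rangle)}=\mathbb Ee^{(s-s^2/2)R^2}=(1-s)^{-m},$$
so this moment is $(m)_r$.

*Second moment.* The argument of $f$ is $\|X\|_2R\,(w+\mathrm iZ)$, and $\|X\|_2$ is independent of $(R,w,Z)$. Let $u,u'$ be independent copies of $X/\|X\|_2$. By Lemma 5 and (F2), the density of $w$ with respect to $\gamma$ has squared $L^2(\gamma)$ norm at most
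$$9\,\mathbb Ee^{\alpha^2\langle u,u'\rangle}\le9e^{m^2/2k}\le9e^L .$$
By Cauchy–Schwarz, (F3) and (F4), $(\mathbb E|f(w+\mathrm iZ)|^4)^{1/2}\le C^je^L\|f\|^2$. We also have
$$(\mathbb ER^{8j})^{1/2}\le(m+8j)^{2j},\qquad \omega_j^2\,\mathbb E\|X\|_2^{4j}\le(10jk)^j,\qquad (m)_{2j}\ge\max\{m^{2j},(2j)!\}\ge\Big(\frac{m+j}C\Big)^{2j}.$$
Another application of Cauchy–Schwarz gives
$$\frac{\mathbb Ea_j(f)^2}{\|f\|^2}\le e^L\Big(\frac{Cjk}{(m+j)^2}\Big)^j\le e^L\big(C\Lambda\max\{j/L,L/j\}\big)^j .$$
Since $j\le2t=O(L)$, $(L/j)^j\le e^L$ and $\Lambda\ge2$, this is at most $\Lambda^{CL}$. ∎

## Appendix B: Useful facts

**(F1)** If $A$ is symmetric and $\|A\|_{op}\le1/4$, then $\mathbb Ee^{Z^\top AZ-\operatorname{tr}A}\le e^{2\|A\|_F^2}$. This follows by diagonalizing $A$ and using $-\frac12\log(1-2a)-a\le2a^2$ for $|a|\le1/4$.

**(F2)** If $u$ is uniform on $S^{r-1}$ and $\|a\|_2\le1$, then $\mathbb E\langle a,u\rangle^{2j}\le(2j-1)!!/r^j$. Hence $\mathbb Ee^{s\langle a,u\rangle}\le e^{s^2/2r}$.

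**(F3)** (Hypercontractivity [17].) A complex-valued polynomial $f$ of degree $r$ in standard Gaussians satisfies $\|f\|_{L^s}\le(s-1)^{r/2}\|f\|_{L^2}$ for $s\ge2$.

**(F4)** The Fock inner product is rotation invariant. Monomials are orthogonal, with $\|\prod_ax_a^{r_a}\|^2=\prod_ar_a!$. Checking on monomials shows that $\partial_a$ is adjoint to multiplication by $x_a$, and that $\langle f,f'\rangle=\mathbb Ef(\zeta)\overline{f'(\zeta)}$ for $\zeta=(Z+\mathrm iZ')/\sqrt2$. If $f$ is homogeneous of degree $r$, then
$$f(x)=\frac{\langle f,\langle x,\cdot\rangle^r\rangle}{r!},\qquad\sum_a\|\partial_af\|^2=r\|f\|^2 .$$

**(F5)** For $m\le r$, the smallest singular value of a standard Gaussian $m\times r$ matrix is at least $\sqrt r-\sqrt m-s$ with probability at least $1-e^{-s^2/2}$ [18]. For $r\ge3$, a function on $SO(r)$ that is $1$-Lipschitz in Frobenius norm exceeds its Haar mean by $s$ with probability at most $e^{-crs^2}$ [19].

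**(F6)** (Fano.) Suppose every fixed output is accurate with prior probability at most $\delta$. Let $I$ be the mutual information between the parameter and the data. Then every estimator is accurate with probability at most $(I+\log2)/\log(1/\delta)$. This is the data processing inequality applied to the indicator of success.
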